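# Test-Error Lower Bounds for Multi-Level Learning of Inverse Source Problems in the Neural Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we bound from below the test error of the multi-level network that Liu, Cao, Lin and Zhong introduced for inverse scattering with multi-frequency data. We use the setting of their Fourier recovery theorem: the inverse source problem, with infinitely wide two-layer subnetworks trained to stationarity, here from zero output. For generic smooth training sources, the first level already fits the training set exactly. We show that the later levels then fail to learn the intended refinement. For compact source classes that have a smooth translation-equivariant inverse and for which the last frequency carries new information, the test error is bounded below uniformly in the sample size. This holds even for exact data, where one subnetwork given all frequencies is consistent. For weak finite-dimensional random perturbations of a known source, we obtain explicit constants. Under bounded noise with a continuous density, the network ignores, to leading order, the data at every frequency except the lowest. For exact data and a family of maximal dimension, the later levels remove, to leading order, exactly half of the Fourier error at their frequencies. The mean squared error is asymptotically at least $1$ and $1/4$ times, respectively, the least error attainable from the lowest frequency alone.

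## 1 Introduction

In inverse scattering, low frequencies give a coarse image of the unknown and high frequencies supply the details. Recursive linearization uses this structure by updating a reconstruction one frequency at a time [1, 2]. Several recent methods replace the updates by neural networks [3, 4].

In the framework of Liu, Cao, Lin and Zhong [4], each level receives the previous reconstruction and the data at one frequency. The levels are trained in turn, on the same samples and against the same targets. For the inverse source problem (ISP) in the neural tangent kernel (NTK) regime [5], Theorem 5.1 of [4] states that the Fourier transforms of the trained output and of the target agree on a set generated by the current and inherited frequencies. This is interpreted there as progressive recovery of higher modes. The theorem concerns the training samples only, and we ask how far it extends to new sources.

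The closest negative results fall into two groups:

(i) Minimum-norm interpolation with Laplace, Sobolev and ReLU tangent kernels is inconsistent in fixed dimension [6, 7, 8]. These theorems concern one regression with noisy labels. They do not address whether later levels can repair the error, and they do not apply when the data determine the target.

(ii) A chain of learners that pass on only their predictions can lose accuracy [9], and tight rates are now known [10, 11]. Those lower bounds concern scalar predictions fitted at the population level. They do not involve the reuse of a training set.

It is also a familiar warning in stacked generalization that a second stage trained on in-sample predictions trusts them too much [12, 13]. Our results give this warning a quantitative form for the network of [4].

In this work, we prove three theorems for the NTK model of [4], started from zero output and with at least eight directions per frequency.

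- Theorem 3.1 strengthens the conclusion of [4] as far as possible. For generic smooth training sets of any size, the first level recovers every Fourier mode of every training source.
- Theorem 4.1 shows that recovery does not extend to test sources. If a compact source class has a smooth equivariant inverse and the last frequency is informative, the test error has a positive lower bound for all sample sizes and all sufficiently small noise. For exact data, the same kernel applied to all frequencies at once is consistent.
- Theorem 5.1 treats weak finite-dimensional perturbations of a known source, uniformly over sample sizes above a fixed threshold. We compare the test error with the optimal error for the lowest frequency alone. The limiting ratio is at least $1$ for bounded noise with a continuous density, and at least $1/4$ for exact data and a family of maximal dimension. The constants do not depend on the number of levels, and both are attained if the first level is replaced by an ideal one.

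Section 2 describes the inverse problem, and Section 3 the trained network. Sections 4 and 5 contain the lower bounds. Section 6 discusses their scope, and two lemmas are proved in the Appendix.

## 2 Problem Setting

**ISP.** Let $\Omega=\{\mathbf r\in\mathbb R^2:|\mathbf r|<R\}$. A real source $f\in C_c^\infty(\Omega)$ radiates the outgoing solution of $\Delta\psi+\kappa^2\psi=-f$. By Green's identity, the Cauchy data of $\psi$ on $\partial\Omega$ give
$$\hat f(\boldsymbol\nu)=\int_\Omega f(\mathbf r)e^{\mathrm i2\pi\boldsymbol\nu\cdot\mathbf r}\,\mathrm d\mathbf r,\qquad 2\pi|\boldsymbol\nu|=\kappa .$$

**Multi-frequency data.** Throughout, $N\ge2$, $N_\theta\ge4$ and $0<\nu_1<\dots<\nu_N$. As in [4], put
$$S_n=\Big\{\nu_n\big(\cos\tfrac{j\pi}{N_\theta},\sin\tfrac{j\pi}{N_\theta}\big):0\le j<2N_\theta\Big\},\qquad \mathcal S=\bigcup_{n=1}^NS_n .$$
Let $\mathcal X$ be the real Euclidean space of vectors $z\in\mathbb C^{\mathcal S}$ with $z(-\boldsymbol\nu)=\overline{z(\boldsymbol\nu)}$. The vectors supported on $S_n$ form a subspace $\mathcal X_n$ of dimension $2N_\theta$, with orthogonal projection $P_n$. Define $\mathcal F:L^2(\Omega)\to\mathcal X$ by $\mathcal Ff=\hat f|_{\mathcal S}$. By the data we mean the coefficients that enter the network,
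$$D=\mathcal Ff+\epsilon,\qquad D_n=P_nD,$$
where the noise $\epsilon$ is independent of $f$ and may be zero.

**Test error.** The training pairs $(f_{[i]},D_{[i]})$, $1\le i\le M$, and the test pair $(f,D)$ are independent and identically distributed. If $a_N$ is the final output on the test data, we set
$$\mathcal R=\mathbb E\|a_N-f\|^2,\qquad \mathcal R_1^*=\mathbb E\big\|\mathbb E[f\mid D_1]-f\big\|^2 .$$
Unmarked norms of functions on $\Omega$ are $L^2$ norms. Thus $\mathcal R_1^*$ is the least error of any method that sees only $D_1$ at test time.

## 3 Multi-Level Learning in the NTK Regime

### 3.1 The Limiting Network

On a Euclidean space $E$, define
$$k(x,x')=|x||x'|\Big(\sqrt{1-\rho^2}+2\rho\arcsin\rho+\pi\rho\Big),\qquad \rho=\frac{\langle x,x'\rangle}{|x||x'|}. \tag{1}$$
Let $\mathcal H(E)$ be its reproducing kernel Hilbert space. Its elements are positively homogeneous of degree one and satisfy $|G(x)|\le\sqrt{2\pi}\,\|G\|_{\mathcal H}|x|$. We use the following description from [14, Section 3.2].

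**Lemma 3.1.** *Let $m=\dim E\ge3$. The restrictions of $\mathcal H(E)$ to the unit sphere are the sums of a linear function and an even function in $H^{m/2}$. The norm of $\mathcal H(E)$ is equivalent to the $H^{m/2}$ norm on the sphere.*

Call $G$ *smooth even* if it is smooth away from $0$ and $G(\lambda x)=|\lambda|G(x)$ for all real $\lambda$. Such functions belong to $\mathcal H(E)$. Write $[x]$ for the point of projective space defined by $x$. We will use this extension property:

**(E)** If $w\mapsto[x(w)]$ is a smooth embedding near a compact set, then on that set every smooth function $\varphi(w)$ equals $G(x(w))$ for some smooth even $G$.

Indeed, it suffices to extend $\varphi(w)/|x(w)|$ smoothly to projective space.

Translations act orthogonally on $\mathcal X$ by $(T_{\mathbf r}z)(\boldsymbol\nu)=e^{-\mathrm i2\pi\boldsymbol\nu\cdot\mathbf r}z(\boldsymbol\nu)$, and componentwise on $\mathcal X\oplus\mathcal X_n$. We write $\partial_jx=\partial_{r_j}T_{\mathbf r}x|_{\mathbf r=0}$, so that $\mathcal F\partial_jf=\partial_j\mathcal Ff$. Set
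$$(\Phi_xG)(\mathbf r)=G(T_{\mathbf r}x),\qquad \mathbf r\in\Omega .$$
By [4, Lemma 5.2], the NTK at level $n$ is a constant multiple of $k(T_{\mathbf r}x,T_{\mathbf r'}x')$, where $x=(\mathcal Fa_{n-1},D_n)$ and $a_0=0$. The network is therefore
$$a_1=\Phi_{D_1}G_1,\qquad a_n=\Phi_{(\mathcal Fa_{n-1},\,D_n)}G_n\quad(2\le n\le N), \tag{2}$$
with $G_1\in\mathcal H(\mathcal X_1)$ and $G_n\in\mathcal H(\mathcal X\oplus\mathcal X_n)$. Restricting the outputs to $\Omega$ implements [4, Assumption 5.1].

### 3.2 Multi-Level Training

Let $x_{[i]}$ be the inputs of level $n$ on the training set, computed with the earlier trained levels. Level $n$ follows the gradient flow in $\mathcal H$ of
$$\|AG-\mathbf f\|^2=\frac1M\sum_{i=1}^M\|\Phi_{x_{[i]}}G-f_{[i]}\|^2,$$
where $AG=(\Phi_{x_{[i]}}G)_i$ and $\mathbf f=(f_{[i]})_i$. The flow starts at $G=0$, which is the usual centered initialization [15].

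If $AG^*=\mathbf f$ for some $G^*$, the solution is $(I-e^{-2tA^*A})G^*$. It has norm at most $\|G^*\|_{\mathcal H}$ and lies in
$$\overline{\operatorname{span}}\,\{k(T_{\mathbf r}x_{[i]},\cdot):\mathbf r\in\Omega,\ 1\le i\le M\}. \tag{3}$$
Its limit $G_n$ is the orthogonal projection of $G^*$ onto (3), that is, the interpolant of least norm.

Call a finite family in $\mathcal X_1$ *separated* if no vector vanishes at a point of $S_1$ and no two vectors have proportional moduli $(|y(\boldsymbol\nu)|)_{\boldsymbol\nu\in S_1}$. Independent samples from a density on $\mathcal X_1$ are almost surely separated.

**Theorem 3.1.** *If the vectors $D_{1,[i]}$ are separated, the flow at level one converges and $a_{1,[i]}=f_{[i]}$ for every $i$. If the vectors $P_1\mathcal Ff_{[i]}$ are also separated, the same holds at every level.*

*Proof.* Let $y\in\mathcal X_1$ have no zero on $S_1$. Then $y,\partial_1y,\partial_2y$ are linearly independent, so $\mathbf r\mapsto[T_{\mathbf r}y]$ is an immersion.

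It is also injective. If $T_{\mathbf r}y=\pm T_{\mathbf r'}y$, then $l_j=2\boldsymbol\nu_j\cdot(\mathbf r-\mathbf r')$ is an integer for each of the consecutive points $\boldsymbol\nu_j$ of $S_1$. These integers satisfy $l_{j+1}+l_{j-1}=2\cos(\pi/N_\theta)\,l_j$. The coefficient is an algebraic integer in $(1,2)$, hence irrational. So all $l_j$ vanish and $\mathbf r=\mathbf r'$.

Since $T_{\mathbf r}$ preserves moduli, separated vectors give disjoint embedded copies of $\overline\Omega$. Property (E) supplies an interpolant. At later levels, apply the same argument to the $S_1$ block of the first input, which is $P_1\mathcal Ff_{[i]}$. ∎

There is no restriction on $M$ here. By comparison, the linear independence in [4, Assumption 5.3] forces $M\le N_\theta$, because $|\hat f|$ is even.

## 4 An Error Floor for All Sample Sizes

**Assumption 4.1.** The source takes values in a set $\mathcal U\subset C_c^\infty(\Omega)$ that is compact in $L^2(\Omega)$. There is a smooth even function $G^\dagger$ on $\mathcal X$ such that, for all $g\in\mathcal U$,
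$$\Phi_{\mathcal Fg}G^\dagger=g\qquad\text{and}\qquad P_N\mathcal Fg\neq0 .$$

**Assumption 4.2.** The vector $P_N\mathcal Ff$ is not almost surely a function of $(I-P_N)\mathcal Ff$.

The first assumption says that a single subnetwork can represent the exact inverse on $\mathcal U$. Its nonvanishing condition corresponds to [4, Assumption 5.2]. The second says that the last frequency carries new information. Examples are given in Section 5.

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold.*

*(i) There are $c,\epsilon_0>0$ with the following property. Suppose that all noise vectors have norm at most $\epsilon_0$. Then for every $M$ and every training set in $\mathcal U$ with separated first-level data,*
$$\mathbb E\big[\|a_N-f\|^2\mid\text{training set}\big]\ge c .$$
*The bound also holds if the last level is stopped at any finite time.*

*(ii) For exact data, let $G^{(M)}\in\mathcal H(\mathcal X)$ be a single subnetwork trained on $M$ samples with the full input $D$. Then*
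$$\sum_{M\ge1}\mathbb E\|\Phi_DG^{(M)}-f\|^2<\infty .$$

The proof rests on the analyticity of a trained level away from its training inputs.

**Lemma 4.1.** *Let $K\subset E\setminus\{0\}$ be compact and $\mathcal C=\mathbb RK$. Suppose that $G^j\rightharpoonup G$ weakly in $\mathcal H(E)$, and that $G^j$ lies in the closed span of the $k(x',\cdot)$ with $\operatorname{dist}(x',K)\le\epsilon_j$, where $\epsilon_j\to0$. Then $G^j\to G$ locally uniformly on $E$. On $E\setminus\mathcal C$, the limit is real analytic and the convergence holds locally in $C^1$.*

*Proof.* The first claim follows from the norm continuity of $x\mapsto k(x,\cdot)$.

Fix $x_*\notin\mathcal C$. Choose an even smooth function $\chi$ on the sphere that equals one near $\mathcal C$ and vanishes near $\pm x_*/|x_*|$. For $x$ near $x_*$, put
$$\varphi_x(x')=\pi\langle x,x'\rangle+\chi(x'/|x'|)\big(k(x,x')-\pi\langle x,x'\rangle\big).$$
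By (1), the second term is even in $x'$. On the support of $\chi$, the correlation $\rho$ stays away from $\pm1$. This term therefore extends holomorphically in $x$ to a complex neighborhood of $x_*$, with bounded derivatives of each order in $x'$ on the sphere. By Lemma 3.1, the map $x\mapsto\varphi_x\in\mathcal H(E)$ is analytic.

For large $j$, the function $k(x,\cdot)-\varphi_x$ vanishes within distance $\epsilon_j$ of $K$, so it is orthogonal to $G^j$. Hence $G^j(x)=\langle G^j,\varphi_x\rangle_{\mathcal H}$. Passing to the limit in this identity and in its $x$-derivative proves the lemma. ∎

**Proof of Theorem 4.1.** Take $\epsilon_0\le1$. Since $|\mathcal Fg|$ is bounded below on $\mathcal U$, there is a smooth cutoff $\chi$, vanishing near $0$, such that
$$G_n^\dagger(u,v)=\chi\Big(\frac{|u|^2}{|u|^2+|v|^2}\Big)G^\dagger(u) \tag{4}$$
satisfies $\Phi_{(\mathcal Fg,v)}G_n^\dagger=g$ whenever $g\in\mathcal U$ and $|v-P_n\mathcal Fg|\le1$. This function is smooth even. By Theorem 3.1 and induction, all levels reproduce the training sources. Moreover,
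$$\|G_n\|_{\mathcal H}\le\|G_n^\dagger\|_{\mathcal H}\qquad(n\ge2), \tag{5}$$
whatever the training set. The same bound holds along the flow.

We claim that for each $\alpha>0$ there are $c_0,\epsilon_0>0$ such that
$$\|\Phi_{(u,P_N\mathcal Fg+w)}G_N-g\|^2+\|\Phi_{(u,P_N\mathcal Fg'+w)}G_N-g'\|^2\ge c_0 . \tag{6}$$
Here $G_N$ is any last level allowed in (i), $u\in\mathcal X$ is arbitrary, $w\in\mathcal X_N$ satisfies $|w|\le\epsilon_0$, and $g,g'\in\mathcal U$ satisfy $|P_N\mathcal F(g-g')|\ge\alpha$.

Suppose not. Then the left side tends to zero along a sequence $(G^j,u_j,w_j,g_j,g_j')$ whose noise bounds tend to zero. By (5) and compactness, we may assume $G^j\rightharpoonup G$, $g_j\to g$ and $g_j'\to g'$. The second inputs $v_j,v_j'$ converge to $v=P_N\mathcal Fg$ and $v'=P_N\mathcal Fg'$, and $v\ne v'$. By (3), Lemma 4.1 applies with
$$K=\{T_{\mathbf r}(z,P_Nz):z\in\mathcal F\mathcal U,\ \mathbf r\in\overline\Omega\}.$$
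After passing to a subsequence, there are two cases.

*Case 1: $u_j\to u$.* Then $g(\mathbf r)=G(T_{\mathbf r}(u,v))$ on $\Omega$. If $P_Nu\ne v$, no point $T_{\mathbf r}(u,v)$ lies in $\mathcal C$, so $g$ is analytic. This is impossible, because $g$ is nonzero and has compact support in $\Omega$. Thus $P_Nu=v$. In the same way $P_Nu=v'$, a contradiction.

*Case 2: $|u_j|\to\infty$ and $u_j/|u_j|\to u_*$.* Nonzero points of $\mathcal C$ have a nonzero second component, so $T_{\mathbf r}(u_*,0)\notin\mathcal C$. The gradient of $G^j$ is homogeneous of degree zero. Integrating it along the segment from $v_j'$ to $v_j$ gives, uniformly on $\Omega$,
$$G^j(T_{\mathbf r}(u_j,v_j))-G^j(T_{\mathbf r}(u_j,v_j'))\longrightarrow\big\langle\nabla G(T_{\mathbf r}(u_*,0)),\,T_{\mathbf r}(0,v-v')\big\rangle .$$
Hence $g-g'$ is analytic and compactly supported, so it vanishes. This contradicts $v\ne v'$ and proves (6).

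Now let $f,f'$ be copies of the test source that share the value of $(I-P_N)\mathcal Ff$ and are conditionally independent given it. Give them the same noise. They produce the same $a_{N-1}$. By Assumption 4.2, some $\alpha>0$ satisfies $\mathbb P(|P_N\mathcal F(f-f')|\ge\alpha)\ge\alpha$. Taking expectations in (6) proves (i) with $c=\alpha c_0/2$.

For (ii), the functions $G^{(M)}$ are projections of $G^\dagger$ onto increasing subspaces, so
$$\sum_M\|G^{(M+1)}-G^{(M)}\|_{\mathcal H}^2\le\|G^\dagger\|_{\mathcal H}^2 .$$
Since $G^{(M+1)}$ fits sample $M+1$, the error of $G^{(M)}$ on that sample is at most $C\|G^{(M+1)}-G^{(M)}\|_{\mathcal H}$. That sample is independent of $G^{(M)}$, and (ii) follows. ∎

## 5 Explicit Constants for Weak Perturbations

We now determine the combined effect of levels $2,\dots,N$. Let
$$f=f_0+\delta h,\qquad D=\mathcal Ff+\delta\xi,$$
where $f_0$ is fixed, the laws of $h$ and $\xi$ are fixed, and $\delta\to0$.

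**Assumption 5.1.** The source $f_0\in C_c^\infty(\Omega)$ satisfies $\hat f_0\ne0$ at every point of $S_1$. The perturbation $h$ has a continuous, compactly supported density on a finite-dimensional space $\{0\}\ne V\subset C_c^\infty(\Omega)$. The sum
$$\widetilde V=V\oplus\operatorname{span}\{f_0,\partial_1f_0,\partial_2f_0\}$$
is direct, and $\mathcal F$ is injective on $\widetilde V$.

**Assumption 5.2.** One of the following holds.

(a) *Noisy data:* $\xi$ is independent of $h$ and has a continuous, compactly supported density on $\mathcal X$.

(b) *Exact data and maximal dimension:* $\xi=0$, $\mathcal F\widetilde V=\mathcal X$ and $P_1\mathcal FV=\mathcal X_1$.

Distinct exponentials are linearly independent on $\Omega$, so $\mathcal F$ maps $C_c^\infty(\Omega)$ onto $\mathcal X$. Any lift of a generic subspace of codimension three therefore gives a space $V$ as in (b).

Put $M_0=\dim V+2N_\theta+1$. We write $X=O_P(\delta^p)$ if
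$$\lim_{\Lambda\to\infty}\ \limsup_{\delta\to0}\ \sup_{M\ge M_0}\mathbb P(\|X\|>\Lambda\delta^p)=0 .$$
Let $a_n^0$ be the outputs of the trained network when the test data $D_2,\dots,D_N$ are discarded and replaced by the exact data of $f_0$.

**Theorem 5.1.** *Let Assumptions 5.1 and 5.2 hold. In case (a),*
$$a_N=a_N^0+O_P(\delta^{3/2}),\qquad \liminf_{\delta\to0}\ \inf_{M\ge M_0}\frac{\mathcal R}{\mathcal R_1^*}\ge1 .$$
*In case (b),*
$$\hat a_N-\hat f=\tfrac12(\hat a_1-\hat f)+O_P(\delta^{3/2})\ \text{ on } S_2\cup\dots\cup S_N,\qquad \liminf_{\delta\to0}\ \inf_{M\ge M_0}\frac{\mathcal R}{\mathcal R_1^*}\ge\frac14 .$$
*If the first level is replaced by the ideal rule that returns $f_{[i]}$ at $D_{1,[i]}$ and $\mathbb E[f\mid D_1]$ elsewhere, then $\mathcal R/\mathcal R_1^*$ tends to $1$ in case (a) and to $1/4$ in case (b).*

In both cases $\mathcal R_1^*=\delta^2r_*$ with $r_*>0$ independent of $\delta$, because $D_1$ does not determine $h$. By contrast, least squares on all frequencies has error at most $C\delta^2\,\mathbb E|\xi|^2$. If $\dim V>2N_\theta$, then $r_*$ is bounded below independently of the noise. The loss relative to least squares is then arbitrarily large for small $\xi$.

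We need two auxiliary lemmas, which are proved in the Appendix. The unit ball of $\mathcal H$ has no uniform Lipschitz bound [14, Proposition 3]. The first lemma shows that the output, viewed as an element of $L^2(\Omega)$, nevertheless has a uniform Taylor expansion.

**Lemma 5.1.** *Let $E=\mathcal X_1$ or $\mathcal X\oplus\mathcal X_n$, and let $x_0,\partial_1x_0,\partial_2x_0\in E$ be linearly independent. For every $G\in\mathcal H(E)$ there is a linear map $L:E\to L^2(\Omega)$ such that, for $x$ near $x_0$,*
$$\|\Phi_xG-\Phi_{x_0}G-L(x-x_0)\|\le C\|G\|_{\mathcal H}|x-x_0|^{3/2},$$
$$\|L\|+\|\Phi_{x_0}G\|_{H^{3/2}(\Omega)}\le C\|G\|_{\mathcal H}.$$
*The constant and the neighborhood do not depend on $G$. Moreover, $Lx_0=\Phi_{x_0}G$ and $L\partial_jx_0=\partial_j\Phi_{x_0}G$.*

The second lemma controls the first level, for which no bound like (5) is available.

**Lemma 5.2.** *Under Assumptions 5.1 and 5.2, $a_1=f_0+O_P(\delta)$.*

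**Proof of Theorem 5.1.** Write $z_0=\mathcal Ff_0$ and $J_nz=(z,P_nz)$.

*Step 1: uniform norm bounds.* Consider $(\mathbf r,g)\mapsto[T_{\mathbf r}\mathcal F(f_0+g)]$ for $g\in V$. It is injective on $\overline\Omega\times\{0\}$ by the proof of Theorem 3.1, and it is an immersion there by Assumption 5.1. It therefore embeds a neighborhood of this compact set. By (E), a smooth even $G^\dagger$ satisfies $\Phi_{\mathcal F(f_0+g)}G^\dagger=f_0+g$ for all small $g\in V$.

The vector $D_1$ has a density, so the first level almost surely reproduces the training set. The construction (4) now shows that all later levels do so too, and that $\|G_n\|_{\mathcal H}\le C$ for $n\ge2$, uniformly in $M$ and in small $\delta$.

In particular, case (b) with $P_Nz_0\ne0$ and any small fixed $\delta$ is an example for Theorem 4.1. Assumption 4.2 holds there because $\dim V=2N_\theta N-3>2N_\theta(N-1)$.

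*Step 2: the linear part of a trained level.* Fix $n\ge2$. Apply Lemma 5.1 to $G_n$ at $x_0=J_nz_0$, and call the linear map $L_n$. The training inputs are $x_0+\delta w_i$, where
$$w_i=(\mathcal Fh_{[i]},\,P_n\mathcal Fh_{[i]}+P_n\xi_{[i]}).$$
These vectors have a density on $W=\mathcal FV\oplus\mathcal X_n$ in case (a), and on $W=J_n\mathcal FV$ in case (b). The interpolation conditions give
$$\|\Phi_{x_0}G_n-f_0+\delta(L_nw_i-h_{[i]})\|\le C\delta^{3/2}.$$
The expression inside the norm is an affine function of $w_i\in W$. The first $M_0$ of the $w_i$ almost surely span $W$ affinely, and their law depends on neither $\delta$ nor $M$. Consequently,
$$\Phi_{x_0}G_n=f_0+O_P(\delta^{3/2}),\qquad L_n(\mathcal Fg,v)=g+O_P(\delta^{1/2}), \tag{7}$$
uniformly for $g\in V$ and $(\mathcal Fg,v)$ in the unit ball of $W$.

Lemmas 5.1 and 5.2 now give, by induction on $n$, that $a_n=f_0+O_P(\delta)$ and
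$$a_n=f_0+L_n\big(\mathcal Fa_{n-1}-z_0,\ D_n-P_nz_0\big)+O_P(\delta^{3/2}). \tag{8}$$

*Step 3: noisy data.* Taking $g=0$ in (7) gives $L_n(0,\cdot)=O_P(\delta^{1/2})$. Since $|D_n-P_nz_0|\le C\delta$, the data term in (8) is absorbed by the remainder. The outputs $a_n^0$ satisfy (8) without this term, and $\|L_n\|\le C$. Hence $a_N=a_N^0+O_P(\delta^{3/2})$.

*Step 4: exact data.* Let $B:\mathcal X\to\widetilde V$ be the inverse of $\mathcal F$. The function $\Phi_{x_0}G_n-f_0$ is $O_P(\delta^{3/2})$ in $L^2$ and bounded in $H^{3/2}$. By Sobolev interpolation, it is $O_P(\delta^{1/2})$ in $H^1$. The last assertion of Lemma 5.1 then gives $L_nJ_n\mathcal Fg=g+O_P(\delta^{1/2})$ for $g=f_0,\partial_1f_0,\partial_2f_0$. Together with (7), this yields
$$L_nJ_n=B+O_P(\delta^{1/2}).$$

Let $\Sigma$ be the orthogonal reflection in $J_n\mathcal X$. It exchanges the $S_n$ blocks of the two inputs and commutes with $T_{\mathbf r}$. It fixes every training input, so (1) and (3) give $G_n\circ\Sigma=G_n$. Therefore $L_n\Sigma=L_n$. Since
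$$\tfrac12(I+\Sigma)(u,v)=J_n\big(u+\tfrac12(v-P_nu)\big),$$
we obtain
$$L_n(u,v)=B\big(u+\tfrac12(v-P_nu)\big)+O_P(\delta^{1/2})$$
uniformly on the unit ball. This is the analogue of the equal weights that ridge regression assigns to duplicated predictors.

Substituting in (8), and using $Bz_0=f_0$ and $B\mathcal Ff=f$, we find
$$a_n-f=B(I-\tfrac12P_n)\mathcal F(a_{n-1}-f)+O_P(\delta^{3/2}).$$
Now $\mathcal FB=I$ and $\prod_{n\ge2}(I-\frac12P_n)=\frac12(I+P_1)$. Hence
$$a_N-f=\tfrac12B(I+P_1)\mathcal F(a_1-f)+O_P(\delta^{3/2}). \tag{9}$$
Applying $\mathcal F$ gives the asserted Fourier identity.

*Step 5: the lower bounds.* In both cases,
$$a_N-f=\gamma(b-f)+O_P(\delta^{3/2}),$$
where $b$ depends only on $D_1$ and the training set. In (a), take $\gamma=1$ and $b=a_N^0$. In (b), take $\gamma=\frac12$ and $b=B(\mathcal Fa_1+P_1\mathcal Fa_1-D_1)$.

Let $\|h\|\le H$ almost surely, and let $b'$ be the projection of $b$ onto the $L^2$ ball of radius $\delta H$ about $f_0$. Then $\|b'-f\|\le\min(\|b-f\|,2\delta H)$, and $\mathbb E\|b'-f\|^2\ge\mathcal R_1^*$. The function $t\mapsto\min(t,2H)^2$ is bounded and Lipschitz on $[0,\infty)$. Thus, uniformly in $M\ge M_0$,
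$$\frac{\mathcal R}{\gamma^2\delta^2}\ge\mathbb E\min\Big(\frac{\|a_N-f\|}{\gamma\delta},2H\Big)^2=\mathbb E\min\Big(\frac{\|b-f\|}{\delta},2H\Big)^2+o(1)\ge r_*+o(1).$$

*Step 6: the ideal first level.* The maps $G_2,\dots,G_N$ are unchanged, and almost surely $a_1=\mathbb E[f\mid D_1]\in f_0+V$. In (a), (7) and (8) give $a_N=a_1+O_P(\delta^{3/2})$. In (b), we have $P_1\mathcal F(a_1-f)=0$, so (9) gives $a_N-f=\frac12(a_1-f)+O_P(\delta^{3/2})$.

Here $\|a_1-f_0\|\le\delta H$. Comparing the test input with one training input through Lemma 5.1 gives, inductively, $\|a_n-f_0\|\le C\delta$ with a deterministic constant. Bounded convergence now yields $\mathcal R/\mathcal R_1^*\to\gamma^2$. ∎

**Equal training times.** We have trained each level to stationarity before starting the next, as in [4, Theorem 5.1]. In the setting of this section, with a small fixed $\delta$ and a fixed training set, the same network results if all levels are trained for a common time $t\to\infty$.

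To see this, let $A$ be the sampling operator of level $n$ for the limiting inputs and $A_t$ that for the actual inputs. Suppose inductively that the previous training residual is $o(t^{-1/2})$. By Lemma 5.1, $\|A_t-A\|=o(t^{-1/2})$; at level one, $A_t=A$. Write $Q_t=A_t^*A_t$ and $q_t(\lambda)=(1-e^{-2t\lambda})/\lambda$. The trained function is
$$G_n-e^{-2tQ_t}G_n+q_t(Q_t)A_t^*(A-A_t)G_n .$$
The last term tends to zero because $\sqrt\lambda\,q_t(\lambda)\le\sqrt{2t}$. Also $e^{-tQ_t}G_n\to0$, because $G_n\in\overline{\operatorname{ran}A^*}$ and $\|e^{-tQ_t}A_t^*\|\le t^{-1/2}$. So the trained function tends to $G_n$. Its residual has norm at most
$$t^{-1/2}\|e^{-tQ_t}G_n\|_{\mathcal H}+\|(A-A_t)G_n\|=o(t^{-1/2}),$$
which closes the induction.

## 6 Conclusion

For generic smooth sources, the Fourier recovery theorem of [4] can be strengthened to exact recovery of the training set at the first level. Under the assumptions of Theorem 4.1, it cannot be extended to consistent recovery of new sources. In the weak-perturbation setting of Theorem 5.1, the later levels ignore noisy data to leading order, and correct only half of the error from exact data.

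These results concern the two-layer NTK model of the ISP. We have not determined the limiting ratio $\mathcal R/\mathcal R_1^*$ for the actual first level, which may exceed our constants. The results do not contradict the experiments in [4], which use finite U-Nets and a fixed number of epochs. Nor do they apply to the method of [3], whose intermediate levels have low-pass targets. They show that Fourier agreement on the training set at an NTK stationary point does not by itself explain progressive refinement on test data.

## Appendix. Proofs of Lemmas 5.1 and 5.2

**Proof of Lemma 5.1.** Let $m=\dim E\ge8$, and let $Y\cong\mathbb R^{m-3}$ be the orthogonal complement of $x_0,\partial_1x_0,\partial_2x_0$. Points near $x_0$ have smooth coordinates
$$x=\lambda T_{\mathbf s}(x_0+\eta),\qquad(\lambda,\mathbf s,\eta)\in\mathbb R\times\mathbb R^2\times Y\ \text{ near }(1,0,0). \tag{10}$$
Put $g(\mathbf r,\eta)=G(T_{\mathbf r}(x_0+\eta))$. Then
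$$\Phi_xG=\lambda\,g(\cdot+\mathbf s,\eta)|_\Omega. \tag{11}$$
For small $\eta$, the map $(\mathbf r,\eta)\mapsto T_{\mathbf r}(x_0+\eta)/|x_0+\eta|$ is a local diffeomorphism into the sphere. Multiply $g$ by a fixed cutoff that equals one for $\mathbf r\in2\Omega$ and $\eta$ near zero. By Lemma 3.1 and a finite covering, $\|g\|_{H^{m/2}(\mathbb R^{m-1})}\le C\|G\|_{\mathcal H}$.

Let $w=(\mathbf s,\eta)$, and let $\omega=(\omega',\omega'')$ be the dual variable. With $\check g$ a suitably normalized Fourier transform of $g$, the Fourier transform of $g(\cdot+\mathbf s,\eta)$ at $\omega'$ is
$$\int\check g(\omega)e^{\mathrm i\omega\cdot w}\,\mathrm d\omega''.$$
We expand the exponential, using $|e^{\mathrm it}-1-\mathrm it|\le2\min(|t|,t^2)$, and apply the Cauchy–Schwarz inequality with weight $\langle\omega\rangle^m=(1+|\omega|^2)^{m/2}$. For $t=|\omega|$ we have $|\omega''|^{m-4}\,\mathrm d|\omega''|\le t^{m-4}\,\mathrm dt$. Hence, uniformly in $\omega'$,
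$$\int\frac{\min(|\omega||w|,|\omega|^2|w|^2)^2}{\langle\omega\rangle^m}\,\mathrm d\omega''\le C\int_0^\infty\min(t|w|,t^2|w|^2)^2\,\frac{\mathrm dt}{t^4}=2C|w|^3 .$$
By Plancherel's theorem, the first-order Taylor remainder of $w\mapsto g(\cdot+\mathbf s,\eta)$ has $L^2$ norm at most $C\|G\|_{\mathcal H}|w|^{3/2}$.

In the same way, $\int|\omega|^2\langle\omega\rangle^{-m}\,\mathrm d\omega''\le C$ bounds the linear term, and $\int\langle\omega\rangle^{-m}\,\mathrm d\omega''=C\langle\omega'\rangle^{-3}$ bounds $g(\cdot,0)$ in $H^{3/2}$. The estimates follow from (11) and the smoothness of the coordinates. Differentiating (11) in $\lambda$ and $\mathbf s$ gives the two identities. ∎

**Proof of Lemma 5.2.** We compare $G_1$ with a sum of bumps, as in [6], and then use a local sampling inequality of the type studied in [16].

Put $\tau=N_\theta$ and $d=2\tau-3\ge5$. We have $D_1=y_0+\delta\zeta$, where $y_0=P_1\mathcal Ff_0$ and $\zeta=P_1(\mathcal Fh+\xi)$. In both cases of Assumption 5.2, $\zeta$ has a continuous, compactly supported density on $\mathcal X_1$.

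Use the coordinates (10) at $y_0$. Write $(\lambda,\mathbf s,\eta)$ for the test input and $(\lambda_i,\mathbf s_i,\eta_i)$ for the training inputs. The map $\zeta\mapsto(\lambda-1,\mathbf s,\eta)/\delta$ converges in $C^1$ on compact sets to a linear isomorphism. The densities $p_\delta$ of $(\mathbf s,\eta)/\delta$ are therefore supported in a fixed bounded set and converge uniformly to a continuous density $p_0$.

*Step 1: the norm of $G_1$.* As in the proof of Theorem 3.1, $(\mathbf r,\eta)\mapsto[T_{\mathbf r}(y_0+\eta)]$ is injective on $\overline{2\Omega}\times\{0\}$. It is a local diffeomorphism there, so it is a diffeomorphism near $\overline{2\Omega}\times\overline U$ for a small ball $U\subset\mathbb R^d$ about zero. Let $g(\mathbf r,\eta)=G_1(T_{\mathbf r}(y_0+\eta))$. By (11), the interpolation conditions read
$$g(\mathbf r,\eta_i)=\lambda_i^{-1}f_{[i]}(\mathbf r-\mathbf s_i)=:f_0(\mathbf r)+\delta\beta_i(\mathbf r),\qquad\mathbf r\in\Omega+\mathbf s_i. \tag{12}$$
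The functions $\beta_i\in C_c^\infty(2\Omega)$ are uniformly bounded in $C^\tau$.

Let $\varrho_i=\frac12\min_{j\ne i}|\eta_i-\eta_j|\le C\delta$. Choose $\chi\in C_c^\infty(U)$ equal to one near zero, and a bump $\varphi$ supported in the open unit ball with $\varphi(0)=1$. The function
$$\chi(\eta)f_0(\mathbf r)+\delta\sum_i\varphi\Big(\frac{\eta-\eta_i}{\varrho_i}\Big)\beta_i(\mathbf r)$$
satisfies (12), and its bumps have disjoint supports. Extended by zero in projective space, it defines a smooth even interpolant. Minimality, Lemma 3.1 and $d-2\tau=-3$ give
$$\|G_1\|_{\mathcal H}^2\le C\Big(1+\delta^2\sum_i\varrho_i^{-3}\Big).$$
Since $\mathbb P(\varrho_i<\delta t)\le CMt^d$ and $d>3$, we have $\mathbb E\varrho_i^{-3}\le C\delta^{-3}M^{3/d}$. Thus
$$\mathbb E\|G_1\|_{\mathcal H}^2+\mathbb E\|g\|_{H^\tau(2\Omega\times U)}^2\le C\delta^{-1}M^{1+3/d}. \tag{13}$$

*Step 2: a sampling inequality.* There are $q$ and $C$, depending only on $\tau$, with the following property. Divide a cube $Q\subset\mathbb R^d$ of side $\ell$ into $q^d$ equal cells, and let a set $Z$ contain one point of each cell. Then
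$$\sup_Q|\phi|^2\le C\Big(\max_Z|\phi|^2+\ell^3|\phi|_{H^\tau(Q)}^2\Big). \tag{14}$$
Indeed, the Bramble–Hilbert lemma and Sobolev embedding give a polynomial $P$ of degree less than $\tau$ with $\sup_Q|\phi-P|\le C\ell^{3/2}|\phi|_{H^\tau(Q)}$. Also $\sup_Q|\nabla P|\le C\ell^{-1}\sup_Q|P|$, so $\sup_Q|P|\le2\max_Z|P|$ once $q$ is large.

*Step 3: large sample sizes.* Fix $K\ge1$, let $M\ge K$, and tile $\mathbb R^d$ by cubes of side $\ell=\delta(K/M)^{1/d}$. Let $Q$ be the cube containing $\eta$. Cover $\mathbb R^2$ by six closed sectors $\Gamma$ of angle $\pi/3$ with vertex at the origin. Let $\mathcal G$ be the event that, for each cell of $Q$ and each $\Gamma$, some training input has $\eta_i$ in that cell and $\mathbf s_i-\mathbf s\in\Gamma$.

Given $(\mathbf s,\eta)/\delta=(\bar{\mathbf s},\bar\eta)$, the probability that a particular cell and sector are missed has upper limit at most
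$$\exp\Big(-Kq^{-d}\int_{\bar{\mathbf s}+\Gamma}p_0(\mathbf s',\bar\eta)\,\mathrm d\mathbf s'\Big)$$
as $\delta\to0$ and $M\to\infty$ jointly. The integral is positive wherever $p_0(\bar{\mathbf s},\bar\eta)>0$. By dominated convergence, for each $\varepsilon>0$ there are $K$ and $M_1$ such that $\mathbb P(\mathcal G^c)\le\varepsilon$ for all $M\ge M_1$ and all small $\delta$.

Suppose that $\mathcal G$ holds and $\mathbf r\in\Omega+\mathbf s$. Choose a sector containing $\mathbf r-\mathbf s$. If $\mathbf s_i-\mathbf s$ lies in the same sector, the law of cosines gives
$$|\mathbf r-\mathbf s_i|\le\max(|\mathbf r-\mathbf s|,|\mathbf s_i-\mathbf s|)<R .$$
So (12) applies at a point of every cell. Apply (14) to $g(\mathbf r,\cdot)-f_0(\mathbf r)$, integrate in $\mathbf r$, and use (11). This gives, on $\mathcal G$,
$$\|a_1-f_0\|^2\le C\delta^2+C\ell^3\int_{2\Omega}|g(\mathbf r,\cdot)|_{H^\tau(Q)}^2\,\mathrm d\mathbf r .$$
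The test input is independent of $g$, and $\eta$ falls in any given cube with probability at most $CK/M$. By (13),
$$\mathbb E\big[\|a_1-f_0\|^2\mathbf 1_{\mathcal G}\big]\le C\delta^2+C\ell^3\,\frac KM\,\delta^{-1}M^{1+3/d}=C\delta^2\big(1+K^{1+3/d}\big).$$
Markov's inequality yields $\mathbb P(\|a_1-f_0\|>\Lambda\delta)\le2\varepsilon$ for a large $\Lambda$, uniformly in $M\ge M_1$ and small $\delta$.

*Step 4: the remaining sample sizes.* Fix one of the finitely many $M$ with $M_0\le M<M_1$. By (13), $\delta^{1/2}\|G_1\|_{\mathcal H}$ is bounded in probability. By Lemma 5.1, on bounded sets the map
$$\zeta\mapsto\delta^{-1}(\Phi_{y_0+\delta\zeta}G_1-f_0)$$
differs from an affine map by a quantity that is bounded in probability. It takes the bounded values $h_{[i]}$ at the points $\zeta_{[i]}$. These points almost surely span $\mathcal X_1$ affinely, and their law does not depend on $\delta$. The affine map is therefore bounded in probability, and so is $\delta^{-1}(a_1-f_0)$. Together with Step 3, this proves the lemma. ∎
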